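# Average-Reward Policy Identification from a Single Trajectory with Few Deployments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with a generative model can draw all its samples in one round. A learner confined to one trajectory was recently shown to need essentially no more samples at high accuracy, but it revises its behavior after every transition. We ask how many revisions are necessary. Episodic results suggest about one per unit of diameter. We show that the answer is governed by the number of states instead. With $S$ states, $A$ actions and diameter at most $D$, $R$ deployments of preplanned Markov policies attain the generative rate $\widetilde O(SAD/\epsilon^2)$ after a startup of $\mathrm{poly}\cdot A^{\min\{S/(R-1),D\}}$ steps. A lower bound matches this exponent to first order, up to one deployment. For a superpolynomial budget $T$, the number of deployments needed therefore jumps from at most two to about $S/\log_A T$ as the diameter passes $\log_A T$. Our last deployment is a single stationary policy. To construct it, we prove that every communicating Markov decision process has a stationary policy whose commute times are all within a factor $S-1$ of the best controlled ones. This factor is sharp.

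**Keywords:** reinforcement learning, policy identification, deployment complexity, hitting times

## 1 Introduction

Many learning systems run without interruption but can change their behavior only occasionally, because each new policy must be computed, checked and installed. Two resources then matter: the number of transitions and the number of deployments. A generative model removes the second concern. One round of uniform sampling identifies an $\epsilon$-optimal average-reward policy from $O(SAD\epsilon^{-2}\log(SA/\delta))$ samples (Zurek and Chen, 2026).

Wang (2026) proved that one continuing trajectory attains the same rate, up to logarithms and a startup term. That learner freezes its sampling allocation after a pilot, but its controller replans after every transition. Can the behavior be frozen too? If so, how many revisions must come first?

We answer both questions. A single stationary policy can collect all the data whose amount depends on $\epsilon$. Finding a good policy within a sufficiently large polynomial budget $T$ takes $\Theta(1+S/\log_A T)$ deployments once $D$ exceeds a constant multiple of $\log_A T$. Below a smaller multiple, two deployments suffice. For superpolynomial budgets we determine the threshold and the leading constant. If every deployment must be stationary, polynomial budgets can require $\Theta(S)$ of them.

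**Our approach.** The final policy comes from a return-time argument. A controlled route, read backwards, bounds the hitting times of an uncontrolled chain by a sum of one-step return times. Wang's coverage coefficient controls these return times. Along stationary flows they are also the gradient of a log-determinant, which gives the factor $S-1$.

Exploration comes from a counting argument. The learner keeps the deterministic policies that appear to leave the known part of the model quickly from every state. One deployment of random members shrinks this set by a factor proportional to the deployment's length. The set starts with $A^S$ members and stays nonempty until exploration is complete.

The lower bound uses many short traps. A trajectory can occupy only one trap at a time, and each trap costs a deployment.

**Related work.** Tuynman et al. (2024) and Wang (2026) study single-trajectory identification without limiting adaptivity. Lee et al. (2026) assume a given behavior policy and pay for its cover time. UCRL2 changes policy $O(SA\log T)$ times while minimizing regret (Jaksch et al., 2010).

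Limited adaptivity has been studied mainly with resets (Huang et al., 2022; Qiao et al., 2022). For horizon $H$ and $T$ episodes, Zhang et al. (2022) obtain near-optimal regret with $O(H+\log\log T)$ batches and prove a lower bound of $\Omega(H/\log_A T+\log\log T)$. Combination locks and policy elimination are familiar from this literature. We also use the known-state method of Kearns and Singh (2002) and the halving principle (Littlestone, 1988).

For symmetric costs and deterministic moves, Coppersmith et al. (1993) construct reversible walks with optimal stretch $S-1$, also by optimizing a determinant. Tetali (1999) studies nonreversible walks through hitting times. Theorem 4 obtains the factor $S-1$ when moves are directed and their outcomes are random.

Sections 2–3 give the model and results. Sections 4–6 describe the algorithm and the arguments, which the appendices complete.

## 2 Setting

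There are $S\ge2$ states, $A\ge2$ actions and $K=SA$ *rows* $i=(s_i,a_i)$, each with an unknown transition law $P_i$. Let $d(s,t)$ be the least expected time in which a policy can reach $t$ from $s$. For each $t$, one deterministic stationary policy attains it from all $s$. We consider the class of kernels with at most $S$ states and $\max_{s,t}d(s,t)\le D$. The integer $D$ and a rational reward table in $[0,1]^K$ are known. The learner follows one trajectory and cannot reset.

Fix $0<\epsilon<1$ and $0<\delta\le1/4$. A learner *achieves budget $T$* if, on every instance and with probability at least $1-\delta$, it stops within $T$ transitions and returns a deterministic stationary policy whose gain is $\epsilon$-optimal from every state. This is the criterion of Wang (2026).

A *deployment* is a finite list of decision rules, each mapping states to action distributions. The learner chooses the whole list from earlier data and private randomness. The rules are then used on consecutive steps, starting wherever the previous deployment ended. A deployment is *stationary* if its rules are all equal.

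Let $\Omega(P)$ be the set of probability vectors $x$ on rows that are balanced: $\sum_a x_{sa}=\sum_i x_iP_i(s)$ for every $s$. Wang's coverage coefficient of a positive probability vector $w$ is
$$G_P(w)=\max_{x\in\Omega(P)}\sum_i \frac{x_i}{w_i}.$$
Write $\pi_w$ for the stationary policy with $\pi_w(a\mid s)\propto w_{sa}$. For a stationary policy $\pi$, let $H_\pi(s,t)$ be the expected hitting time, with $H_\pi(s,s)=0$. Its commute time and the controlled commute time are
$$\kappa_\pi(s,t)=H_\pi(s,t)+H_\pi(t,s),\qquad \kappa^*(s,t)=d(s,t)+d(t,s).$$

## 3 Main Results

For a sufficiently large absolute constant $C$, put
$$\Lambda=\ln\frac{SAD}{\delta},\qquad T_\epsilon=C\,\frac{SAD}{\epsilon^2}\ln\frac{SAD}{\epsilon\delta},\qquad U=C\,S^3AD^2\Lambda .$$

### 3.1 Upper Bound

Limiting the number of deployments affects only an additive term that does not depend on the accuracy.

**Theorem 1 (Identification with $R$ deployments).** For every $R\ge2$, Algorithm 1 uses at most $R$ deployments and achieves budget
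$$T_\epsilon+U\,A^{\min\{S/(R-1),\,D\}}.$$
No deployment depends on the reward, and the last one is stationary.

### 3.2 Matching Rates

Let $h=\lceil\log_A S\rceil$.

**Theorem 2 (Lower bound).** Let $R,L,q$ be positive integers with
$$R\,(L+\lceil L/q\rceil)\le S,\qquad L+q+2h\le D.$$
Every budget achieved with $R$ deployments satisfies $T\ge A^{L-2}/(4S)$. This holds on deterministic kernels with a common reward table, even if the learner may watch a deployment and end it at any time. If deployed policies may carry $\beta$ bits of memory, the bound is divided by $2^\beta$.

Take $k=\lfloor\min\{S/R,D-2h\}\rfloor$, $q=\lceil\sqrt k\rceil$ and $L=k-q$. The exponent is then $k-O(\sqrt k)$, which agrees to first order with Theorem 1 at $R+1$ deployments, up to polynomial factors in the budget.

**Corollary 3 (Number of deployments).** Suppose $T\ge\max\{2T_\epsilon,4U^2\}$ and put $\lambda=\log_A T$. Let $R^\star$ be the least number of deployments that achieves budget $T$.

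1. If $D\le\lambda/2$, then $R^\star\le2$. If $D\ge11\lambda$, then $S/(8\lambda)\le R^\star\le2+2S/\lambda$.
2. Fix $\gamma>0$ and let $\ln T/\Lambda\to\infty$. If $D\le(1-\gamma)\lambda$, then eventually $R^\star\le2$. If $D\ge(1+\gamma)\lambda$, then
$$R^\star=(1+o(1))\,\frac{S\ln A}{\ln T}+O(1).$$

At high accuracy one may take $T=2T_\epsilon$. The corollary then gives the adaptivity needed to match a generative model.

### 3.3 Stationary Policies

The next theorem explains why the behavior can be frozen.

**Theorem 4 (One policy for all targets).** Let $P$ be communicating, with $S$ states and diameter at most $D$. The following inequalities hold for all pairs of states at once.

1. Every positive $w\in\Omega(P)$ satisfies $\kappa_{\pi_w}\le G_P(w)\,\kappa^*$.
2. Some stationary $\pi$ satisfies $\kappa_\pi\le(S-1)\kappa^*$. For every $S$, there is a kernel on which no smaller factor is possible.
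3. Some positive $w\in\Omega(P)$ satisfies both $\kappa_{\pi_w}\le2(S-1)\kappa^*$ and $G_P(w)\le2SA$. From any state, $\pi_w$ uses all rows within $O(SAD\log(SA))$ expected steps.

Stationary policies are less effective before the kernel is known.

**Theorem 5 (Stationary deployments).** Budget $T_\epsilon+SU$ is achieved with $S+1$ stationary deployments. Conversely, let $\ell\ge1$ be an integer, let $D\ge4h$, and suppose
$$1\le T\le\tfrac12\Big(\frac{D}{8\ell+8}\Big)^{\ell}.$$
Then achieving budget $T$ with stationary deployments requires more than $S/(40\ell+60)$ of them.

For example, let $A=2$ and let $S$, $D$ and $T$ be polynomially related, with $T$ as in Corollary 3. The optimal number of deployments is $\Theta(S/\log S)$ in general and $\Theta(S)$ if they must be stationary.

### 3.4 Comparison with Prior Bounds

Table 1 lists both resources. Our precision term matches the diameter-based term of Wang (2026). Our startup is larger, and our learner needs the bound $D$.

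**Table 1.** Policy identification, with logarithms suppressed. Here $d_i$ is the support size of $P_i$.

| Method | Deployments | Startup | Precision |
|---|---|---|---|
| Generative model (Zurek and Chen, 2026) | one round | none | $SAD/\epsilon^2$ |
| Tuynman et al. (2024) | unrestricted | $S^2AD^3$ | $SAD^2/\epsilon^2$ |
| Wang (2026) | unrestricted | $D\sum_i\min\{d_i,D\}$ | $SAD/\epsilon^2$ |
| Theorem 1 | $R$ | $S^3AD^2A^{\min\{S/(R-1),D\}}$ | $SAD/\epsilon^2$ |
| Theorem 5 | $S+1$, stationary | $S^4AD^2$ | $SAD/\epsilon^2$ |

## 4 Algorithm

The learner first obtains $n$ samples of every row. It then designs one stationary policy on the estimated kernel and runs it.

### 4.1 Sampling Allocation

Fix a state $o$. Let $Z(w)$ be the determinant of
$$\Delta(w)=\sum_i w_i\,e_{s_i}(e_{s_i}-P_i)^\top$$
after row and column $o$ are deleted. By the matrix-tree theorem, $Z(w)$ is the total weight of the spanning trees directed towards $o$. Our allocation maximizes
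$$Z(w)^{1/(S-1)}\prod_i w_i^{1/K}\qquad\text{over }w\in\Omega(P).\tag{1}$$
The second factor alone is the known-model design of Wang (2026).

**Example 1 (Coverage and travel).** Take two states, each with one action that switches state and $A-1$ actions that stay. The second factor alone selects the uniform policy, with $G_P=2A$ and commute time $2A$. The first alone selects the policy that always switches, which never samples the other rows. The maximizer of (1) switches with probability $(A+1)/(2A)$. It has $G_P=4A$ and commute time below $4$.

### 4.2 Exploration and Collection

For a large absolute constant $C_1$, set
$$n=\lceil C_1S^2D\Lambda\rceil,\qquad M=\Big\lceil \frac{C_1KD}{\epsilon^{2}}\ln\frac{KD}{\epsilon\delta}\Big\rceil,$$
$$\rho=\min\{R-1,\lceil S\ln A\rceil\},\qquad N=\lceil17KnA^{S/\rho}/\rho\rceil .$$
A row is *known* once it has been used $n$ times. Let $\widehat P_i$ be the empirical law of its first $n$ successors, and let $I_k$ be the set of rows known after $k$ deployments.

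For a kernel $Q$, a deterministic stationary policy $\sigma$ and a set $I$ of rows, define
$$e_Q(\sigma,I)=\min_s\Pr\nolimits_Q\big(\sigma\text{, started at }s\text{, uses a row outside }I\text{ in its first }2D\text{ steps}\big).$$
This depends only on the rows of $Q$ in $I$. The learner can therefore compute
$$\Pi_k=\{\sigma:\ e_{\widehat P}(\sigma,I_k)\ge3/8\}.$$
These sets decrease with $k$, and $|\Pi_0|=A^S$.

**Algorithm 1 (Identification with $R$ deployments).**

1. If $D\le S/(R-1)$, deploy the uniform policy for $4n(D+1)^2A^{D+1}$ steps. Otherwise, for $k=1,\dots,\rho$ and while $\Pi_{k-1}\ne\emptyset$, draw $N$ independent uniform members of $\Pi_{k-1}$. Deploy the list that runs each of them for $2D$ steps.
2. If some row is unknown or $\widehat P$ is not communicating, return any policy. Otherwise let $\widehat w$ maximize (1) for $\widehat P$. Choose a rational probability vector $w$ with $\widehat w/2\le w\le2\widehat w$.
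3. Deploy $\pi_{\widehat w}$ for $T_f$ steps, where $T_f$ is the least multiple of $128SD$ that is at least $768M$.
4. Give the first $\lceil Mw_i\rceil$ successors of each row in step 3 to the planner of Lemma 8 and return its policy. If samples are missing, return any policy.

## 5 Proof Overview

### 5.1 Interaction Bound

Call a kernel $Q$ *accurate* if every row satisfies
$$\sum_t\Big(\sqrt{Q_i(t)}-\sqrt{P_i(t)}\Big)^2\le\alpha:=\frac1{2^{11}SD}.$$

**Lemma 6 (Exploration).** Step 1 takes $O(KnD\,A^{\min\{S/(R-1),D\}})$ transitions. With probability at least $1-\delta/2$, it ends with every row known and $\widehat P$ accurate.

**Lemma 7 (Collection).** Fix an accurate $\widehat P$. Then $\widehat P$ is communicating and $G_P(w)\le128K$. From any state, with probability at least $1-\delta/4$, step 3 uses every row $i$ at least $\lceil Mw_i\rceil$ times.

**Lemma 8 (Wang, 2026, Appendices C.6–C.7).** Fix a positive rational probability vector $w$ and an integer $M$. Given $\lceil Mw_i\rceil$ independent successors of each row, a planner returns a deterministic stationary policy whose gain gap from every state is, with probability at least $1-\eta$, at most
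$$512\sqrt{(B_*+1)\,a\,G_P(w)/M}+2^{15}aD\,G_P(w)/M .$$
Here $a=O(\ln(KM/\eta))$, and $B_*\le D$ is the optimal bias span.

*Proof of Theorem 1.* Condition on an exploration history for which the conclusion of Lemma 6 holds. Generate the later successors of each row from a fresh independent stream. Apply Lemma 8 with $\eta=\delta/4$ to the prescribed prefixes of these streams. Since $G_P(w)\le128K$, the gap is at most $\epsilon$ when $C_1$ is large. By Lemma 7, step 3 reveals these prefixes except with probability $\delta/4$. The total failure probability is at most $\delta$, and $T_f=O(M)$. ∎

### 5.2 Return Times

For a stationary policy $\pi$ with an irreducible chain, let
$$\phi_i=\sum_tP_i(t)\,H_\pi(t,s_i)$$
be the expected time that $\pi$ needs to undo one use of row $i$.

**Proposition 9 (Reversed routes).** For all $s,t$,
$$\kappa_\pi(s,t)\le\kappa^*(s,t)\max_{x\in\Omega(P)}x\cdot\phi .$$

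*Proof.* Follow a fastest policy from $s$ to $t$, and then one from $t$ to $s$. This gives a random closed walk $s_0,\dots,s_\nu$. Read backwards, it is again a closed sequence through $s$ and $t$. The triangle inequality for $H_\pi$ gives
$$\kappa_\pi(s,t)\le\sum_{u<\nu}H_\pi(s_{u+1},s_u).$$
The right side has expectation $y\cdot\phi$, where $y_i$ is the expected number of uses of row $i$. The walk is closed, so $y$ is balanced. Its mass is $\kappa^*(s,t)$. ∎

Appendix B.1 shows that $\phi_i\le1/w_i$ under $\pi_w$, and that $x\cdot\phi=x\cdot\nabla\ln Z(w)$ for every flow $x$. Theorem 4 then follows from first-order optimality.

### 5.3 Policy Elimination

While some row is unknown, the fastest policy towards it belongs to $\Pi_k$. Suppose a fraction $f$ of $\Pi_{k-1}$ survives deployment $k$. Every survivor leaves $I_k$ with constant probability from any state, so the order of $fN$ trials should have used rows outside $I_k$. Those rows are still unknown, so they were used fewer than $Kn$ times in total. Hence $f=O(Kn/N)$. The minimum over starting states in $e_Q$ makes resets unnecessary. Appendix B.2 handles the dependence of $I_k$ on the trials.

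## 6 Lower Bound

A *lock* consists of states $v_1,\dots,v_L$, each with one secret action called its *key*. The key at $v_l$ leads to $v_{l+1}$, and the key at $v_L$ leads to a goal state $g$. Every other action leads to $v_1$. The trajectory starts at $g$, where one action stays and earns reward one. All other rewards are zero.

The remaining actions at $g$ lead to the root of a routing tree. Its leaves are the states $v_1,v_{1+q},v_{1+2q},\dots$ of each of $R$ locks. For $E=R\lceil L/q\rceil$ leaves, there is such a tree with at most $A$ children per vertex, at most $E-1$ internal vertices and height at most $h$. Spare actions duplicate tree edges. The model has at most $RL+E\le S$ states. Every state reaches $g$ in at most $h+L$ steps, and $g$ reaches every state in at most $h+q$. The diameter is thus at most $D$.

The optimal gain is one. A policy with a wrong key has gain zero from the first state of that lock, so a correct output contains every key.

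A deployment that falls into a new lock cannot adapt to what it sees there. It can try at most $T$ of the $A^L$ combinations, so it usually stays trapped until the learner replaces it. Appendix C turns this into a counting proof. With resets, breadth-first search would learn the same instances in $D+1$ deployments, however many locks they contain.

## 7 Discussion and Conclusion

A continuing trajectory matches the sample complexity of a generative model, but it needs far more adaptivity. Above the diameter threshold, the learner must resolve about $S\log_2A$ bits of routing information, and each deployment resolves about $\log_2T$ of them. After that, one stationary policy serves every reward and accuracy.

Three gaps remain. Our startup is absorbed only when $\epsilon\lesssim1/(S\sqrt D)$, so the number of deployments at coarser accuracy is not settled. We give no efficient method for sampling from $\Pi_k$ or maximizing (1). Finally, Theorem 5 leaves the stationary trade-off at superpolynomial budgets open.

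## References

- D. Aldous and J. Fill (2002). *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph.
- D. Coppersmith, P. Doyle, P. Raghavan and M. Snir (1993). Random walks on weighted graphs and applications to on-line algorithms. *J. ACM* 40.
- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang and T.-Y. Liu (2022). Towards deployment-efficient reinforcement learning: lower bound and optimality. *ICLR.*
- T. Jaksch, R. Ortner and P. Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR* 11.
- M. Kearns and S. Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49.
- J. Lee, E. K. Ryu and V. Aggarwal (2026). Learning policy from a single trajectory in average-reward Markov decision process. arXiv:2606.16729.
- N. Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning* 2.
- D. Qiao, M. Yin, M. Min and Y.-X. Wang (2022). Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML.*
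- P. Tetali (1999). Design of on-line algorithms using hitting times. *SIAM J. Comput.* 28.
- A. Tuynman, R. Degenne and E. Kaufmann (2024). Finding good policies in average-reward Markov decision processes without prior knowledge. *NeurIPS.*
- T. Wang (2026). Average-reward policy identification from a single continuing trajectory. arXiv:2610.20486.
- Z. Zhang, Y. Jiang, Y. Zhou and X. Ji (2022). Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS.*
- M. Zurek and Y. Chen (2026). Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

## Appendix A. Additional Preliminaries

**Counting successes.** Suppose each of $J$ successive events has conditional probability at least $p$ given the past, and $X$ of them occur. Then $\mathbb Ee^{-X}\le e^{-(1-1/e)Jp}\le e^{-Jp/2}$. With probability at least $1-\eta$,
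$$X\ge Jp/2-\ln(1/\eta).\tag{A.1}$$

**Closing a trajectory.** Let $Q$ have diameter at most $D'$, and let $i_u$ be the row used at step $u$. For any policy, starting state and positive $w$,
$$\mathbb E_Q\sum_{u<m}1/w_{i_u}\le(m+D')\,G_Q(w).\tag{A.2}$$
Indeed, appending a fastest return to the starting state makes the expected row counts balanced, with mass at most $m+D'$.

**Lemma A.1 (Comparing paths).** Let $Q$ be accurate. For any stationary policy and starting state, the laws of the first $m$ transitions under $P$ and $Q$ are within total variation $1/4$ if $m\le128SD$, and within $1/8$ if $m\le2D$. Moreover, $Q$ has diameter at most $8D$.

*Proof.* Corresponding rows have affinity $\sum_t\sqrt{P_i(t)Q_i(t)}\ge1-\alpha/2$. Summing out one transition at a time, the path laws have affinity at least $(1-\alpha/2)^m\ge1-m\alpha/2$. Their total variation is therefore at most $\sqrt{m\alpha}$, which gives both bounds.

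Under $P$, a fastest policy reaches its target within $2D$ steps with probability at least $1/2$ from every state. Under $Q$ this probability is at least $1/4$, so the expected time is at most $8D$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Theorem 4

*Part 1.* For positive $w\in\Omega(P)$, the chain of $\pi_w$ is irreducible, and $w$ is its stationary law on rows. By Kac's formula, the mean time between uses of row $i$ is $1/w_i$. This interval contains a return to $s_i$, so $\phi_i\le1/w_i$. Apply Proposition 9.

*The gradient.* Let $w\in\Omega(P)$ have $Z(w)>0$, and put $\mu(s)=\sum_aw_{sa}$. Every state reaches $o$ along edges of positive flow. A balanced flow is a sum of cycles, so $\mu>0$ and the chain of $\pi=\pi_w$ is irreducible. Also $\Delta(w)=\operatorname{diag}(\mu)(\mathrm{Id}-P_\pi)$.

Let $\Gamma$ be the inverse of the reduced matrix, extended by zero on row and column $o$. Then $\mu(s)\Gamma(u,s)$ is the expected number of visits to $s$ before hitting $o$, starting from $u$. The occupation identity (Aldous and Fill, 2002, Section 2.2) states that
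$$\Gamma(u,s)=H_\pi(u,o)+H_\pi(o,s)-H_\pi(u,s).$$
Jacobi's formula now gives
$$\partial_i\ln Z(w)=\Gamma(s_i,s_i)-\sum_tP_i(t)\Gamma(t,s_i)=\phi_i+H_\pi(s_i,o)-\sum_tP_i(t)H_\pi(t,o).$$
The last two terms cancel against any balanced $x$. Hence $x\cdot\nabla\ln Z(w)=x\cdot\phi$ on $\Omega(P)$. Since $Z$ is homogeneous of degree $S-1$, we also have $w\cdot\phi=S-1$.

*Part 2.* The flow of the uniform policy is positive and has $Z>0$. A maximizer of $Z$ on $\Omega(P)$ therefore has $Z>0$. First-order optimality gives $x\cdot\phi\le S-1$ for all $x\in\Omega(P)$, and Proposition 9 applies.

For sharpness, take a path on $S$ states with deterministic left and right moves, which hold at the ends. Neighbors have $\kappa^*=2$. A reducible chain has an infinite commute time. In an irreducible chain, let $F_s$ be the stationary frequency of the move $s\to s+1$. The reverse move has the same frequency, so $\sum_sF_s\le1/2$. Consecutive moves $s\to s+1$ are separated by exactly one commute, so $\kappa_\pi(s,s+1)=1/F_s$. This is at least $2(S-1)$ for some $s$.

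*Part 3.* A maximizer $w$ of (1) is positive. First-order optimality of the logarithm of (1) gives
$$\frac{x\cdot\phi}{S-1}+\frac1K\sum_i\frac{x_i}{w_i}\le2\qquad\text{for all }x\in\Omega(P).$$
Both terms are nonnegative, which proves the two inequalities.

By Kac's formula, the expected time to use row $i$ from $s_i$ is at most $1/w_i$. By (A.2) with $m=1$, this is at most $2K(D+1)$. From any state the expected time is then at most $4SD+2K(D+1)\le6KD$. Each block of $12KD$ steps uses row $i$ with probability at least $1/2$. A union bound over rows gives the cover time. ∎

### B.2 Proof of Lemma 6

Generate the successors of each row from an independent stream. Define $\widehat P_i$ from its first $n$ entries, whether or not they are observed. Squared Hellinger distance is at most relative entropy. By the method of types, $\widehat P$ is inaccurate with probability at most $K(n+1)^Se^{-n\alpha}\le\delta/4$. The concentration bounds below do not condition on accuracy.

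*Uniform play.* By Markov's inequality, a fastest policy reaches $s_i$ by time $D$ with probability at least $1/(D+1)$. Each block of $D+1$ uniform steps therefore uses row $i$ with probability at least $A^{-(D+1)}/(D+1)$. By (A.1), every row is used $n$ times except with probability $Ke^{-n}\le\delta/4$. In this branch $D\le S$, so the length is at most $16KnDA^D$.

*Elimination.* For a fixed set $I$ of rows, let $f_k(I)$ be the fraction of $\sigma\in\Pi_{k-1}$ with $e_P(\sigma,I)\ge1/4$. Let $X_k(I)$ count the trials of deployment $k$ that use a row outside $I$. Reveal the sampled policies one at a time. Wherever a trial starts, it contributes to $X_k(I)$ with conditional probability at least $f_k(I)/4$.

Put $b=\ln(4\rho2^K/\delta)$. By (A.1) and a union bound, with probability at least $1-\delta/4$,
$$f_k(I)\le8\,(X_k(I)+b)/N\qquad\text{for every executed }k\text{ and every }I.$$
Assume this event and the accuracy of $\widehat P$.

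By Lemma A.1, every $\sigma\in\Pi_k$ has $e_P(\sigma,I_k)\ge1/4$. Thus $|\Pi_k|\le f_k(I_k)|\Pi_{k-1}|$. Each trial counted by $X_k(I_k)$ contains one of the first $n$ uses of some row, so $\sum_kX_k(I_k)\le Kn$. Also $\rho\le\min\{K,2S\Lambda\}$ gives $\rho b\le4SK\Lambda\le Kn$. If all $\rho$ deployments are executed, the arithmetic–geometric mean inequality yields
$$|\Pi_\rho|\le A^S\Big(\frac{16Kn}{\rho N}\Big)^{\rho}<1 .$$
So step 1 ends with $\Pi_k=\emptyset$.

Suppose a row $i$ were then unknown. Let $\sigma$ travel fastest to $s_i$ and play $a_i$ there. Markov's inequality gives $e_P(\sigma,I_k)\ge1/2$, and Lemma A.1 gives $\sigma\in\Pi_k$. This is a contradiction.

The length is at most $2D\rho N\le36KnDA^{S/\rho}$, and $A^{S/\rho}\le eA^{S/(R-1)}$. ∎

### B.3 Proof of Lemma 7

By Lemma A.1, $\widehat P$ has diameter at most $8D$. The proof of Theorem 4(3) gives $G_{\widehat P}(\widehat w)\le2K$. It also bounds the hitting times of $\pi_{\widehat w}$ under $\widehat P$ by $\bar H=32SD$. By (A.2), $1/\widehat w_i\le18KD$.

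*Coverage.* Charge $1/\widehat w_i$ for each use of row $i$, and fix any stationary policy. By (A.2), the expected charge over $8D$ steps under $\widehat P$ is at most $32KD$. The charge exceeds $V=128KD$ with probability at most $1/4$. Under $P$, this probability is at most $1/2$ from every state.

Cut a trajectory of $P$ into pieces, ending each when its charge first exceeds $V$. Each piece has charge at most $2V$. It lasts at least $8D$ steps with conditional probability at least $1/2$. The long-run average charge is therefore at most $2V/(4D)=64K$ almost surely. Every $x\in\Omega(P)$ is a stationary law of some stationary policy. Hence $G_P(\widehat w)\le64K$ and $G_P(w)\le128K$.

*Counts.* Put $\widehat\mu(s)=\sum_a\widehat w_{sa}$ and $j=\lceil\bar H\widehat\mu(s)\rceil$. Under $\widehat P$ and $\pi_{\widehat w}$, the $j$th visit to $s$ has expected time at most $\bar H+(j-1)/\widehat\mu(s)\le2\bar H$. A block of $4\bar H=128SD$ steps thus contains $j$ visits with probability at least $1/2$. Under $P$, the probability is at least $1/4$.

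Use (A.1) with $\eta=\delta/(8K)$, noting that $T_f\ge768C_1KD\Lambda$. At least one sixteenth of the blocks succeed, so $s$ is visited at least $T_f\widehat\mu(s)/64$ times. The actions at successive visits to $s$ can be drawn in advance, independently. Applying (A.1) to the first $\lceil T_f\widehat\mu(s)/64\rceil$ draws, each row $i$ at $s$ is used at least
$$T_f\widehat w_i/128-\ln(1/\eta)\ \ge\ T_f\widehat w_i/256\ \ge\ 3M\widehat w_i\ \ge\ \lceil Mw_i\rceil$$
times. The total failure probability is at most $(S+K)\eta\le\delta/4$. ∎

### B.4 Upper Bound in Theorem 5

Only step 1 changes. Let $W$ be the set of states with an unknown row. On $W$, play uniformly. Off $W$, follow a deterministic stationary policy that minimizes the estimated expected time to reach $W$. Deploy this policy for $40Kn$ blocks of $16D$ steps. Update $W$ and repeat until $W$ is empty, at most $S$ times.

As before, $\widehat P$ is accurate except with probability $\delta/4$. Consider a deployment at whose start all known rows meet the accuracy bound. Lemma A.1 applies to the kernel that equals $\widehat P$ off $W$ and $P$ on $W$. The estimated time to $W$ is thus at most $8D$, and each block acts in $W$ with true probability at least $1/4$.

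By (A.1), except with probability $e^{-n}$, at least $4Kn$ steps are taken in $W$. Some state of $W$ then receives $4An$ visits. Except with probability $Ke^{-n}$, the first $4An$ uniform draws at every state of $W$ contain each action $n$ times. So $W$ shrinks.

Over $S$ deployments these failures total at most $S(K+1)e^{-n}\le\delta/4$, and the length is $O(SKnD)$. The rest of the proof of Theorem 1 is unchanged. ∎

## Appendix C. Proofs of the Lower Bounds

Draw all keys independently and uniformly, and truncate the learner after $T$ steps. A lock is *opened* when an action is first played at its state $v_1$. The deployment that plays this action is its *opening deployment*. A state is *touched* once an action has been played there. Given the transcript, the keys at untouched states are uniform. Therefore
$$\Pr(\text{correct output})\le\Pr(\text{all lock states are touched})+1/2.\tag{C.1}$$

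### C.1 Proof of Theorem 2

Fix all of the learner's randomness, with a separate seed for each time step. Within a deployment, the action and the next memory state are then functions of the time, the current state and the current memory state.

Call a lock *cracked* if it is opened and all its states have been touched by the end of its opening deployment. Fix the keys of all other locks. We count the key sequences for which this lock is cracked.

*The history before opening.* Consider a reference run in which the first action played at each of $v_2,\dots,v_L$ is declared to be its key. The true run agrees with it until one of these first actions is wrong, and it then moves to $v_1$. So the history up to the first arrival at $v_1$ has at most $L$ possible values. This history determines the opening deployment. It also determines the keys at all touched states of the lock, with at most one exception.

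*The remaining keys.* Let $v_l$ be the untouched state of largest index at that moment. The keys beyond $v_l$ have at most $A$ joint values, and the key at $v_l$ has $A$ values. The trajectory cannot leave the lock without passing $v_l$. If the lock is cracked, the opening deployment therefore first reaches $v_l$ by a straight run from $v_1$. The starting time and memory state of this run have at most $2^\beta T$ values, and they determine the keys at $v_1,\dots,v_{l-1}$.

At most $2^\beta LTA^2$ key sequences are thus cracked. Since $RL\le S$, some lock is cracked with probability at most $2^\beta STA^{2-L}$.

Suppose no lock is cracked. Then no deployment leaves a lock that it opened, so different locks have different opening deployments. There are $R$ locks and at most $R$ deployments. Either some lock is never opened, or the last deployment opens one. In both cases some lock state stays untouched. By (C.1), success probability $3/4$ requires $2^\beta STA^{2-L}\ge1/4$. ∎

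### C.2 Proof of Corollary 3

Put $\lambda_-=\log_A(T/(2U))$. Theorem 1 fits within $T$ when $\min\{S/(R-1),D\}\le\lambda_-$. Hence $R^\star\le1+\lceil S/\lambda_-\rceil$, and $R^\star\le2$ if $D\le\lambda_-$.

Put $L=\lfloor\log_A(4ST)\rfloor+3$ and $q=\lceil\sqrt L\rceil$. Then $T<A^{L-2}/(4S)$ and $\lceil L/q\rceil\le q$. By Theorem 2, $R^\star>S/(L+q)$ whenever $D\ge L+q+2h$.

The assumption $T\ge4U^2$ gives $\lambda_-\ge\lambda/2$, $q\le L\le4\lambda$ and $2h\le3\lambda$. This proves part 1. In the limit of part 2, both $\lambda_-$ and $L+q$ are $(1+o(1))\lambda$, and $h=o(\lambda)$. ∎

### C.3 Lower Bound in Theorem 5

Suppose $1\le R\le S/(40\ell+60)$. Use $20R$ locks of length $L=2\ell+2$, with only their first states as tree leaves. Let each key advance with probability $p=4L/D<1$ and hold otherwise. There are at most $20R(L+1)\le S$ states. The diameter is at most $2L/p+2h\le D$, and $Tp^\ell\le1/2$. A correct output still contains every key, so (C.1) applies.

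Say that a lock *holds* if its opening deployment does not reach $v_L$. Condition on the history up to the opening, including the deployed stationary policy $\pi$. The keys of this lock are still independent and uniform. At each of $v_2,\dots,v_{L-1}$, with probability at least $1/2$, the policy gives the key a weight $x\le1/2$. With probability at least $1/2$, this happens at $\ell$ or more of these $2\ell$ states.

At such a state, the chance of advancing before returning to $v_1$ is $xp/(xp+1-x)\le p$. Each of the at most $T$ departures from $v_1$ then reaches $v_L$ before returning with probability at most $p^\ell$. The lock therefore holds with conditional probability at least $1/4$.

Whether a lock holds is decided before the next one is opened. List the locks in order of opening, and count unopened locks as holding. The number that hold stochastically dominates $\mathrm{Bin}(20R,1/4)$. If all locks are opened, those that hold have different opening deployments, so at most $R$ hold. By Chernoff's bound, this has probability at most $e^{-8R/5}<1/4$. By (C.1), the output is correct with probability below $3/4$, a contradiction. ∎
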